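# When Can an Influence Curve Give a Third Chance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly robust influence curve gives two chances: it is unbiased if either of two variation independent nuisance functions is correct. We ask whether it can give three or more, any one of which suffices and any two of which are variation independent.

It can, but only if its second-order bias is an alternating form. For example, the influence curve of a treatment mean with a discrete covariate generically has three chances exactly when the number of covariate levels is even.

Our main result classifies three chances in the first possible case, that of two-dimensional nuisances. Locally there are five possible biases, one for each three-dimensional commutative real algebra. One gives infinitely many chances, and the other four give exactly three. For every finite rank of the bias, we also obtain a sharp Radon–Hurwitz bound on continuous families of chances.

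## 1. Introduction

Bang and Robins (2005) describe double robustness (DR) as giving the analyst two chances. Ying (2024) explained geometrically where they come from. Fix the estimand and one nuisance function. If the resulting contour set of laws is convex, an influence curve (IC) computed at one point of the set is unbiased at every other point. Two families of convex contour sets therefore give DR. Nothing in this argument singles out the number two, which prompts two questions:

1. When can an IC have a third chance, variation independent of each of the other two?
2. How many such chances can it have?

Existing forms of multiple robustness address different questions. Han and Wang (2013) allow several candidate models for the same two nuisances. The estimators of Tchetgen Tchetgen and Shpitser (2012) and Molina et al. (2017) need one of several overlapping groups of models to be correct. Rotnitzky, Smucler and Robins (2021) characterize parameters whose bias is a product of two errors.

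The closest statistical work is the preprint arXiv:2612.31778. It constructs treatment effect scores that are unbiased when any one of many nuisances is correct, and observes that they are consequently Neyman orthogonal to higher order. In a nonparametric model, an IC that is everywhere orthogonal to second order is locally free of nuisances, up to scale (Theorem 1). We treat the complementary case, in which the second-order bias is nonzero. To our knowledge it has not been studied.

The closest geometric work is the classification by Mezzetti and Portelli (2000) of algebraic threefolds covered by lines. Like them, we use quadric surfaces swept out by two families of lines. Our objects are real fourfolds covered by planes, and we do not assume that they are algebraic.

Section 2 gives definitions and examples, and Sections 3 and 4 answer the two questions. Section 5 presents the geometry behind the classification. Section 6 discusses what remains open. Proofs are in the Appendix.

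## 2. Background and Problem Setup

Let $\mathcal M$ be a model of densities, lying in a Banach space $E$ continuously embedded in $L^1$. Let $\theta$ be a real estimand with IC $\phi_q$ at $q$. We work on an open part $\mathcal M_\theta$ of one level set of $\theta$, assumed to be a smooth ($C^\infty$) submanifold of $E$. We also assume that the functional $\Phi(q):p\mapsto\int\phi_q\,p$ belongs to $E^*$ and is smooth in $q$. The bias from using $q$ when the truth is $p$ is
$$B(p,q)=\mathbb E_p[\phi_q]=\Phi(q)p,\qquad p,q\in\mathcal M_\theta .$$

The tangent space $T_q$ of $\mathcal M_\theta$ consists of nuisance scores multiplied by $q$. Thus $\Phi(q)$ annihilates $q$ and $T_q$. A *nuisance function* is a smooth submersion $\gamma$ defined on $\mathcal M_\theta$. Its fibres are the contour sets of Ying (2024).

**Definition 1 (Chance).** A nuisance function $\gamma$ is a *chance* if $B(p,q)=0$ whenever $\gamma(p)=\gamma(q)$.

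A nuisance function with convex contour sets is a chance, because then $p-q\in T_q$. This is the mechanism of Ying's Theorem 1.

**Definition 2 (Independent chances).** Write $T_j=\ker\gamma_j'(q)$. Chances $\gamma_j$ are *independent* if $T_i+T_j=T_q$ for all $i\ne j$ and all $q$.

This is local variation independence of each pair. DR corresponds to two independent chances.

Separately fitted models for three nuisances need not be compatible with a single law $q$, but they can be used in pairs. Let $\hat\theta_{ij}=\hat\theta_{ji}$ be a DR estimator based on fitted models $i$ and $j$.

**Proposition 1.** *Given finitely many models, put $\hat\theta=\max_i\min_{j\ne i}\hat\theta_{ij}$. For every $k$,*
$$|\hat\theta-\theta|\le\max_{j\ne k}|\hat\theta_{kj}-\theta| .$$

So $\hat\theta$ inherits consistency, and its rate, as soon as any one model is right. With three models, $\hat\theta$ is the median of three DR estimators. Comparing the rows of a table of DR estimates is an idea of Robins et al. (2007) and Cui and Tchetgen Tchetgen (2019).

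### 2.1 Examples

For $a,b\in\mathbb R^2$ write $a\wedge b=a_1b_2-a_2b_1$. The symbol $\delta$ denotes a value at $p$ minus the value at $q$.

**Example 1 (Cross-lagged covariance).** Observe $V_t=(A_t,Y_t)$ at times $t=1,2$, with means $\mu_t$. Let
$$\theta=\operatorname{Cov}(A_1,Y_2)-\operatorname{Cov}(Y_1,A_2).$$
The IC is $(V_1-\mu_1)\wedge(V_2-\mu_2)-\theta$, and $B=\delta\mu_1\wedge\delta\mu_2$. The baseline mean, the follow-up mean and the mean change are independent chances. More generally, so are $\mu_1\cos\alpha+\mu_2\sin\alpha$ for $0\le\alpha<\pi$. For expected conditional covariances given covariates $L$, the bias is likewise $\mathbb E_p[\delta\mu_1(L)\wedge\delta\mu_2(L)]$.

**Example 2 (Cyclic odds ratio).** Observe a move from $A$ to $Y\ne A$ among three states, with probabilities $p_{ij}$. Departure from quasi-symmetry is measured by
$$\theta=\log\frac{p_{12}p_{23}p_{31}}{p_{21}p_{32}p_{13}}=\sum_{i\ne j}\epsilon_{ij}\log p_{ij},\qquad\epsilon_{ij}=\pm1 .$$
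The IC is $\epsilon_{AY}/q_{AY}$. Row and column effects span the five-dimensional space orthogonal to $\epsilon$. Hence $\theta(p)=\theta(q)$ implies $p_{ij}/q_{ij}=r_is_j$, and
$$B(p,q)=\sum\epsilon_{ij}r_is_j=\det(1,r,s).$$
This vanishes if $s$, $r$ or $r/s$ is constant. We obtain three independent chances with convex contour sets: $p(Y\mid A)$, $p(A\mid Y)$, and the law of the direction given the unordered pair $\{A,Y\}$. The first two parallel the odds ratio parameterization of Chen (2007).

### 2.2 The m-curvature form

For $\zeta,\zeta'\in T_q$ define $H_q(\zeta,\zeta')=(\partial_\zeta\Phi)\zeta'$. Differentiating the identity $\Phi\zeta'=0$ for a tangent field $\zeta'$ shows that $H_q(\zeta,\zeta')=-\Phi(\partial_\zeta\zeta')$. So $H_q$ is symmetric, and it measures how $\mathcal M_\theta$ bends away from mixture lines in the direction of the IC. For a curve in $\mathcal M_\theta$ with $p_0=q$ and velocity $\zeta$,
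$$B(p_t,q)=-\tfrac12t^2H_q(\zeta,\zeta)+O(t^3).\tag{1}$$

Call the model *saturated* if $\ker\Phi(q)=\mathbb Rq+T_q$ for all $q$. This covers nonparametric models, where $\mathcal M$ is open in $\{p\in E:\int p=1\}$ and $\theta$ has nonzero derivative.

## 3. Answering Question One: The Bias Must Alternate

### 3.1 A necessity theorem

**Theorem 1.** *Let $\gamma_1,\gamma_2,\gamma_3$ be independent chances, and fix $q$.*

*(i) There are a vector space $\Lambda$, a nondegenerate alternating form $\omega$ on it, and a linear surjection $(a,b):T_q\to\Lambda\times\Lambda$ such that*
$$H_q(\zeta,\zeta)=\omega(a(\zeta),b(\zeta)).$$
*The images of $T_1,T_2,T_3$ are $\{a=0\}$, $\{b=0\}$ and $\{a=b\}$. In particular, the rank of $H_q$, if finite, is divisible by four.*

*(ii) If the derivative of the triple $(\gamma_1,\gamma_2,\gamma_3)$ is onto, then $H_q=0$. In a saturated model, $H\equiv0$ implies that $\Phi(q)$ is locally proportional to a fixed functional.*

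Part (ii) explains why we require only pairwise independence. Its first assertion is essentially the observation of arXiv:2612.31778.

Part (i) needs only standard linear algebra, and it excludes three chances under every parameterization at once. For the most familiar DR estimand, it is the only obstruction.

**Corollary 1.** *Let $A,Y$ be binary and let $L$ take $n\ge2$ values. Consider $\theta=\mathbb E[\mathbb E(Y\mid A=1,L)]$ in the nonparametric model, near a positive law at which $\mathbb E(Y\mid A=1,L)$ takes $n$ distinct values. The IC has three independent chances if and only if $n$ is even.*

For binary $L$, the propensity score and the outcome regression $\mu$ are joined by
$$\gamma_3=\big(\mathbb E(L\mid A=1),\ \ \mathbb P(A=1)\{\mu(1)-\mu(0)\}\big).$$

### 3.2 A classification theorem

By Theorem 1, if $H\neq0$ then each of three independent chances has dimension at least two. We now determine what happens in dimension two. Consider the algebras
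$$\mathbb A_0=\frac{\mathbb R[s,t]}{(s,t)^2},\qquad\frac{\mathbb R[t]}{(t^3)},\qquad\frac{\mathbb R[t]}{(t^3-t^2)},\qquad\frac{\mathbb R[t]}{(t^3+t)},\qquad\frac{\mathbb R[t]}{(t^3-t)}\cong\mathbb R^3.\tag{2}$$
Each has dimension three, so three elements have a determinant in a fixed basis. For a unit $u$, let $[u]$ be its class modulo real scalars.

**Theorem 2.** *Let $\gamma_1,\gamma_2,\gamma_3:\mathcal M_\theta\to\mathbb R^2$ be independent chances, with $H_q\ne0$ for all $q$. Assume either that the model is saturated, or that $\mathcal M_\theta$ is finite-dimensional and all three families of contour sets are convex. Then each point of a dense open subset of $\mathcal M_\theta$ has a neighbourhood on which*
$$B(p,q)=f(p)\,\tilde f(q)\,\det\Big(1,\ \frac{u(q)}{u(p)},\ \frac{v(q)}{v(p)}\Big).\tag{3}$$
*Here $f,\tilde f$ are nowhere zero, $u,v$ take values in the units of one algebra $\mathbb A$ from (2), and $([u],[v])$ is a submersion. On this neighbourhood:*

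*(a) If $\mathbb A=\mathbb A_0$, there is a continuum of independent chances.*

*(b) Otherwise $\gamma_1,\gamma_2,\gamma_3$ are reparameterizations of $[u],[v],[u/v]$, and there do not exist four independent chances, of any dimensions.*

*Each of the five algebras occurs on a sample space of six points.*

In particular, a fourth chance forces infinitely many. Example 1 has algebra $\mathbb A_0$, and Example 2 has algebra $\mathbb R^3$.

## 4. Answering Question Two: Counting the Chances

Write $m=2^{4i+j}m'$ with $m'$ odd and $0\le j\le3$. The Radon–Hurwitz number is $\rho(m)=8i+2^j$.

**Theorem 3.** *Suppose $H_q$ has rank $2m>0$. Let $\gamma_s:\mathcal M_\theta\to\mathbb R^n$ be independent chances indexed by a $d$-dimensional topological manifold, with $\gamma_s'(q)$ continuous in $s$. Then*
$$d\le\rho(m)-1 .$$
*The bound is attained for every $m$. For $Y,Z\in[0,1]^m$ in the nonparametric model, the estimand $\operatorname{tr}\operatorname{Var}Y-\operatorname{tr}\operatorname{Var}Z$ has $H_q$ of rank $2m$ and independent chances indexed by the sphere $S^{\rho(m)-1}$.*

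For odd $m$ this sphere consists of two points, the two chances of ordinary DR. For $m=2,4,8$ it is $S^1,S^3,S^7$.

The gap between three and infinity in Theorem 2 does not persist in higher dimensions.

**Proposition 2.** *Let $Y$ be binary and let $L$ take a prime number $k$ of values. For $\theta=\sum_l\operatorname{logit}\mathbb P(Y=1\mid L=l)$ in the nonparametric model, the largest number of independent chances is exactly $k$.*

## 5. The Geometry Behind the Classification

We prove Theorem 2 by studying the set traced out by the ICs themselves.

**Definition 3 (Triply ruled fourfold).** This is a smooth map $\psi$ from a connected open set in $\mathbb R^4$ to a Banach space, with two properties:

- At each point, $\psi,\partial_1\psi,\dots,\partial_4\psi$ are linearly independent, and some second derivative lies outside their span.
- The domain has three pairwise transverse foliations by surfaces, and $\psi$ maps each leaf into a three-dimensional subspace.

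Projectively, each leaf is an open piece of a plane. We need a classical reduction going back to C. Segre (see Akivis and Goldberg, 1993).

**Lemma 1.** *Let $\psi$ be a smooth map on a connected $n$-manifold, with $\psi$ and its first derivatives independent and spanning $\mathcal T$. Suppose that at each point $\partial_i\partial_j\psi\equiv h_{ij}\chi$ modulo $\mathcal T$, where $\chi\notin\mathcal T$ and $\operatorname{rank}h\ge2$. Then the image of $\psi$ spans a space of dimension $n+2$.*

At a point of a triply ruled fourfold, choose coordinates $w=(a,b)\in\mathbb R^2\times\mathbb R^2$ in which the leaves are tangent to $a=0$, $b=0$ and $a=b$. A quadratic form vanishing on these three planes is a multiple of $a\wedge b$. So Lemma 1 applies, and $\psi$ describes a hypersurface $W$ in $\mathbb P(V)$, with $\dim V=6$.

In suitable homogeneous coordinates $(x_0,a,b,\xi)$, with $x_0=1$, the hypersurface is a graph
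$$\xi=U(a,b)=a\wedge b+U_3(a,b)+O(|w|^4).$$
The null vectors of $a\wedge b$ are the vectors $(\lambda c,\lambda'c)$ with $c\in\mathbb R^2$. The cubic term $U_3$ vanishes on the three leaves, so
$$U_3(\lambda c,\lambda'c)=\lambda\lambda'(\lambda-\lambda')\,g(c)\tag{4}$$
for a binary cubic form $g$. We also write $g$ for its symmetric trilinear form. Then $U_3\equiv g(a,b,a-b)$ modulo $a\wedge b$.

The form $g$ measures the asymmetry of the bias. Let $n(w')$ be a functional whose kernel is the tangent hyperplane at $w'$, and put $K(w,w')=n(w')\psi(w)$. This kernel is defined up to factors $f(w)\tilde f(w')$. In graph coordinates it is the Bregman divergence of the nonconvex function $U$, so
$$K(0,w)-K(w,0)=U_3(w)+O(|w|^4).\tag{5}$$
Changing the factors rescales this cubic term and adds a multiple of $a\wedge b$. Hence $K$ and the foliations determine $g$, up to scale and linear substitution. This is how Eguchi (1992) obtains a metric and a skewness tensor from a contrast function, except that our metric is indefinite.

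**Lemma 2.** *Each algebra in (2) defines a triply ruled fourfold with kernel $\det(1,u/u',v/v')$. Its leaves are the level sets of $[u]$, $[v]$ and $[u/v]$. Its cubic is $g(c)=\det(1,c,c^2)$ at every point. In the order of (2), these cubics are*
$$0,\qquad c_1^3,\qquad c_1(c_1+c_2)^2,\qquad c_1(c_1^2+c_2^2),\qquad c_1(c_1^2-c_2^2).$$

Every real binary cubic is linearly equivalent to exactly one of these, according to its pattern of roots. The passage from an algebra to $\det(1,c,c^2)$ is the correspondence of Delone and Faddeev (1964). The fourfold of $\mathbb R^3$ is the cubic $x_1x_2x_3=y_1y_2y_3$ of Perazzo (1901).

The substance of the classification is that there are no invariants beyond $g$.

**Proposition 3.** *Near each point of a dense open set, a triply ruled fourfold is projectively equivalent to one of the five in Lemma 2. When $g\ne0$, the equivalence also matches the three foliations.*

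## 6. Discussion and Future Directions

For an estimand whose bias has rank two, such as the odds ratio of a $2\times2$ table, parity prevents a third independent chance under any parameterization. An alternating bias can leave room for more, and Proposition 1 turns the extra chances into an estimator. The third chances in Examples 1 and 2 have direct interpretations. The one constructed for Corollary 1 proves existence, and we do not propose it as a working model.

Our classification is local, holds on a dense open set, and concerns two-dimensional nuisances. We do not classify higher dimensions. Theorem 3 and Proposition 2 show that such a list would have to include both spheres of chances and arbitrarily large finite families.

## Appendix: Proofs

### Proof of Proposition 1

Taking $i=k$ gives $\hat\theta\ge\min_{j\neq k}\hat\theta_{kj}$. For $i\ne k$ we have $\min_{j\neq i}\hat\theta_{ij}\le\hat\theta_{ki}$. Hence $\hat\theta\le\max_{j\neq k}\hat\theta_{kj}$. ∎

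### Proof of Theorem 1

By (1) and polarization, $H_q$ vanishes on $T_j\times T_j$. Let $\bar T$ be the quotient of $T_q$ by the radical of $H_q$, and let $\Lambda_j$ be the image of $T_j$. For $i\ne j$ we have $\Lambda_i+\Lambda_j=\bar T$. The intersection $\Lambda_i\cap\Lambda_j$ is therefore orthogonal to all of $\bar T$, and is zero. Thus
$$\bar T=\Lambda_i\oplus\Lambda_j\quad\text{for any two independent chances.}\tag{6}$$

(i) By (6), $\Lambda_3$ is the graph of an isomorphism $J:\Lambda_2\to\Lambda_1$. Put $\Lambda=\Lambda_2$, write vectors of $\bar T$ as $a+Jb$, and set $\omega(a,b)=2H_q(a,Jb)$. This form is nondegenerate. It is alternating because $\omega(a,a)=H_q(a+Ja,a+Ja)=0$. So $\dim\Lambda$ is even if finite, and the rank of $H_q$ is $2\dim\Lambda$.

(ii) Surjectivity gives $T_q=(T_1\cap T_2)+(T_1\cap T_3)+(T_2\cap T_3)$, and each summand lies in the radical.

Now suppose $H\equiv0$. Then $\partial_\zeta\Phi$ annihilates $T_q$. It also annihilates $q$, as we see by differentiating $\Phi(q)q=0$. In a saturated model it is therefore a multiple of $\Phi(q)$, so the line $\mathbb R\Phi(q)$ is locally constant. ∎

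### Proof of Corollary 1

Put $t_l=\mathbb P(A=1,L=l)$, $\alpha_l=1/\mathbb P(A=1\mid L=l)$ and $\mu_l=\mathbb E(Y\mid A=1,L=l)$. The IC is $A\alpha_L(Y-\mu_L)+\mu_L-\theta$, and
$$B(p,q)=-\sum_lt_l(p)\,\delta\alpha_l\,\delta\mu_l .\tag{7}$$
Since $\mu$ is nonconstant, the law of $L$ can be adjusted to keep $\theta$ fixed. So $(\alpha,\mu)$ is a submersion on $\mathcal M_\theta$, and $H_q$ has rank $2n$. Theorem 1 excludes odd $n$.

*The case $n=2$.* Put $w=\mathbb EL$, $r=\mathbb E(L\mid A=1)$, $\tau=\mathbb P(A=1)$ and $\beta=\mu_1-\mu_0\neq0$. Then
$$\mu_l=\theta+\beta(l-w),\qquad\alpha_1=\frac w{\tau r},\qquad\alpha_0=\frac{1-w}{\tau(1-r)} .$$
Any two of $\alpha$, $\mu$ and $\gamma_3=(r,\tau\beta)$ determine $(w,r,\tau,\beta)$ smoothly, which gives independence. When $\delta r=0$, (7) reduces to $-\delta w\,\delta(\tau\beta)/\tau(q)$. So $\gamma_3$ is a chance.

*The case of even $n\ge4$.* Order the levels by $\mu$ and group them in consecutive pairs $(k0,k1)$. Put $\tau_k=t_{k0}+t_{k1}$, $r_k=t_{k1}/\tau_k$ and
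$$\gamma_3=\big(r_k,\ \ \mu_{k1}-(1-r_k)\alpha_{k0},\ \ \mu_{k0}+r_k\alpha_{k1}\big)_k .$$
When $\delta\gamma_3=0$, the two terms of each pair in (7) cancel.

The constraints $\sum t_l\alpha_l=1$ and $\sum t_l\alpha_l\mu_l=\theta$ can be solved for $\tau_1,\tau_2$, because the first two pairs have different means of $\mu$. So $(r,\alpha,\mu)$ is a submersion on $\mathcal M_\theta$. Both $(\gamma_3,\alpha)$ and $(\gamma_3,\mu)$ are smooth reparameterizations of it, which gives independence. ∎

### Proof of Lemma 1

Locally take $\chi$ to be one of the second derivatives, and put $\mathcal O=\mathcal T+\mathbb R\chi$. Then $\partial_k\partial_i\partial_j\psi\equiv h_{ij}\partial_k\chi$ modulo $\mathcal O$.

If a functional $\ell$ annihilates $\mathcal O$ at a point, $h_{ij}\ell(\partial_k\chi)$ is thus symmetric in $i$ and $k$. Since $h$ has rank at least two, every $\ell(\partial_k\chi)$ is zero. So the derivatives of the frame $(\psi,\partial_i\psi,\chi)$ lie in its span. By uniqueness for linear differential equations, $\mathcal O$ is constant. ∎

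### Proof of Lemma 2

Let $\psi(u,v)$ be the function $(u',v')\mapsto\det(1,u/u',v/v')$. It is bilinear in $(u,v)$, so fixing $[u]$ or $[v]$ confines it to a space of dimension at most three. If $u=rv$ with $r$ fixed, multiplying all three columns by $1/v$ shows that $\psi$ is proportional to $\det(1/v,r/u',1/v')$. This is linear in $1/v$, so the same bound holds.

Take $u=e^a$ and $v=e^b$, with $a,b$ in a complement of $\mathbb R1$. The kernel is translation invariant in $(a,b)$, and
$$\det(1,e^a,e^b)=a\wedge b+\tfrac12\det(1,a^2,b)+\tfrac12\det(1,a,b^2)+O(|w|^4).$$
As functions of $w'$ near $0$, the four first derivatives of $\psi$ at $0$ have independent linear terms. The function $\psi(0)$ is nonzero and has no linear term. So these five functions are independent. Evaluation at $w'=0$ annihilates all five, but not all the second derivatives. This verifies Definition 3 and identifies the kernel.

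The expansion, with (4) and (5), gives $g(c)=\det(1,c,c^2)$. This vanishes for $\mathbb A_0$. For the other algebras, substitute $c=c_1t+c_2t^2$. ∎

### Proof of Proposition 3

It suffices to find, in every nonempty open set, a point near which the conclusion holds.

Suppose first that $g=0$ throughout the set. We use the Maschke–Pick–Berwald theorem (Nomizu and Pinkall, 1988). It says that if a smooth function of at least two variables has nondegenerate Hessian, and its cubic Taylor term is everywhere divisible by its quadratic term, then its graph lies locally in a quadric. Here the quadric is projectively $x_0\xi=a\wedge b$. Its kernel is $(a-a')\wedge(b-b')$, that of $\mathbb A_0$.

We may therefore shrink the set and assume $g\ne0$ everywhere. Steps 1–3 show that an open piece of $W$ lies in a cubic hypersurface. Steps 4–6 show that $g$ determines this cubic.

**Step 1: moving a leaf.** Let $P=\{b=0,\ \xi=0\}\subset V$, with coordinates $(x_0,a)$. The leaf of the same family through the point $(1,0,\varepsilon\beta,0)\in W$ has Taylor expansion
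$$b=\varepsilon\beta x_0+(\varepsilon N_1+\varepsilon^2N_2+\cdots)a,\qquad\xi=\varepsilon\eta_1(a)+\varepsilon^2\eta_2(a)+\cdots,\tag{8}$$
with matrices $N_i$ and linear forms $\eta_i$. Its velocity is the map
$$A_\beta:P\to V/P,\qquad A_\beta(x_0,a)=(\beta x_0+N_1a,\ \eta_1(a)),$$
which is linear in $\beta$.

Substitute (8) into $\xi=U(a,b)$ and take the terms of order $\varepsilon$. Those of degrees one and two in $a$ give $\eta_1=a\wedge\beta$ and $a\wedge N_1a=-\partial_bU_3(a,0)\beta$. By (4), $\beta\wedge N_1\beta=-g(\beta)$.

Fix $\beta$ with $g(\beta)\ne0$. Then $A_\beta$ is invertible. So for small $\varepsilon\ne0$, the leaf (8) spans a space $\tilde P$ with $V=P\oplus\tilde P$. Write vectors as $y+z$, with $y\in P$ and $z\in\tilde P$.

Complete $\beta$ to a basis $\beta,\beta'$. At a point $y$ of the leaf in $P$, the tangent hyperplane of $W$ is the kernel of
$$G(y)=\det(A_\beta y,A_{\beta'}y,\,\cdot\,)\in(V/P)^*=\tilde P^* .$$
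This is quadratic in $y$. Evaluated on $(\beta,0)\in V/P$, it equals $(\beta'\wedge\beta)\{x_0\,a\wedge\beta+r(a)\}$, where $r$ is quadratic and $r(\beta)=g(\beta)\neq0$. That conic is nonsingular. Hence the conic $G(\cdot)z=0$ is nonsingular for generic $z$.

The same construction on $\tilde P$ gives a quadratic map $\tilde G:\tilde P\to P^*$ with the same properties. On their leaves, both $[G]$ and $[\tilde G]$ are immersions, since the Hessian of $U$ is nondegenerate. Define the nonzero cubic forms
$$C_1=G(y)z,\qquad C_2=\tilde G(z)y .$$

We take $\varepsilon$ small and work near a point of the leaf in $\tilde P$. Then every leaf of the other two families that we use meets the leaves in both $P$ and $\tilde P$. We choose the point so that $G(\cdot)z$ is nonsingular nearby.

**Step 2: projection from $P$ has quadric fibres.** The map $y+z\mapsto[z]$ is a submersion of $W$ near our point, because it is the identity on $\tilde P$. Choose a neighbourhood in which each fibre is a connected surface containing $z$. The fibre lies in the projective three-space $\mathbb P(P+\mathbb Rz)$.

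Let $x$ lie in a fibre. Let $Q$ be the span of the leaf through $x$ in one of the other two families. By transversality, $Q$ meets $P$ in one projective point $e$. Near $x$, the line joining $x$ to $e$ lies in the fibre. Moreover $G(e)z=0$, since $Q$ lies in the tangent hyperplane at $e$.

The fibre thus has two transverse rulings by line segments. Moving across a ruling changes $Q$, and hence $e$. So the lines of each ruling meet $\mathbb P(P)$ in infinitely many points of the nonsingular conic $G(\cdot)z=0$.

In a small product box of the fibre, two lines of one ruling are skew. Otherwise their plane would contain all lines of the other ruling, and infinitely many points of the conic would be collinear. Three skew lines lie on a nonsingular quadric. That quadric contains every line meeting all three, and so contains the box. By connectedness it contains the fibre.

The quadric cuts $\mathbb P(P)$ in the conic $G(\cdot)z=0$. It passes through $y=0$, where its tangent plane is $\tilde G(z)y=0$. Its equation is therefore
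$$C_1+\kappa([z])\,C_2=0\tag{9}$$
for a scalar $\kappa([z])$.

**Step 3: a piece of $W$ lies in a cubic.** If $C_2$ vanishes on our piece of $W$, we are done. Otherwise pass to an open piece where $C_2\ne0$. We show that the smooth function $\kappa=-C_1/C_2$ is locally constant there.

Take $Q$ as above, with a basis $e\in P$, $\tilde e\in\tilde P$, $y_1+z_1$. The vectors $e,y_1$ are independent, and so are $\tilde e,z_1$. The projection of $Q$ to $\tilde P$ is $L=\operatorname{span}(\tilde e,z_1)=\ker G(e)$. Points of $Q$ have the form
$$y=se+ty_1,\qquad z=\tilde s\tilde e+tz_1 .$$
Now $G(e)$ annihilates $L$, and likewise $\tilde G(\tilde e)$ annihilates $e$ and $y_1$. So on $Q$,
$$C_1=t\{s\,m_1(z)+t\,m_2(z)\},\qquad C_2=t\{s\,l_1(z)+t\,l_2(z)\}.$$
Here $m_i,l_i$ are linear forms on $L$, with $\tilde G(z)e=t\,l_1(z)$ and $\tilde G(z)y_1=t\,l_2(z)$.

Since $\kappa$ does not depend on $s$, (9) gives $m_i=-\kappa l_i$ on an open subset of $L$. Thus $m_1l_2=m_2l_1$. If $l_1,l_2$ are independent, then $l_1$ divides $m_1$, and $\kappa$ is constant on the leaf.

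If $l_1,l_2$ are dependent, then a conic $\tilde G(\cdot)y=0$ with $y\ne0$ contains the line $\mathbb P(L)$. No such conic is identically zero, because $[\tilde G]$ is an immersion. The singular ones form a family of dimension at most one, and each contains at most two lines. So the exceptional lines are nowhere dense among all lines.

But $Q\mapsto\ker G(e)$ is a local diffeomorphism from leaves to lines. Hence $\kappa$ is constant on a dense set of leaves, and by continuity on all of them. This applies to two transverse foliations, so $d\kappa=0$.

**Step 4: a normal form.** Let $C$ be a nonzero cubic form vanishing on a piece of $W$. No open piece of $W$ lies in a hyperplane or a quadric, since the Hessian and $g$ are nonzero. So we can move to a point where $dC\ne0$. In graph coordinates there, after scaling,
$$C=x_0^2\xi-x_0\{a\wedge b+\xi\,\ell(w)+c_0\xi^2\}-F(w)-\xi\cdot(\text{a quadratic form in }w,\xi),$$
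with $\ell$ linear and $F\equiv U_3$ modulo $a\wedge b$.

Make three substitutions in turn:

1. Add a linear form in $w$ to $x_0$, so that $F=g(a,b,a-b)$.
2. Add $\xi$ times a fixed vector to $w$, to remove $\ell$.
3. Add a multiple of $\xi$ to $x_0$, to remove $c_0$.

None of these disturbs the earlier normalizations or the three leaves through the point. The result is
$$C=x_0^2\xi-x_0\,a\wedge b-g(a,b,a-b)-\xi R_2(a,b)-\xi^2R_1(a,b)-\xi^3R_0,\tag{10}$$
where $R_i$ is a form of degree $i$.

The substitutions $(a,b,\xi)\mapsto(b,a,-\xi)$ and $(a,b,\xi)\mapsto(a,a-b,-\xi)$ generate all permutations of the three leaves. They preserve the shape of (10), up to the signs of $C$ and $g$. So an argument given for the leaf $b=0$ applies to each leaf.

**Step 5: $g$ determines (10).** Take two triply ruled fourfolds in the form (10), with the same $g$. Let $\Delta$ denote the difference between their data. Fix $\beta$ with $g(\beta)\neq0$, and substitute each family (8) into its own cubic. We repeatedly use the fact that $a\wedge Ma\equiv0$ forces $M=\nu I$ for a scalar $\nu$.

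*Order $\varepsilon$.* The coefficients of $x_0^2$, $x_0$ and $1$ give
$$\eta_1=a\wedge\beta,\qquad a\wedge N_1a=-g(a,a,\beta),\qquad\eta_1R_2(a,0)=-g(a,a,N_1a).$$
So $\Delta N_1=\nu I$ and $\eta_1\Delta R_2(a,0)=-\nu g(a)$. Setting $a=\beta$ gives $\nu=0$. Thus $\Delta N_1=0$ and $\Delta R_2(a,0)=0$. By symmetry $\Delta R_2$ vanishes on all three leaves, so $\Delta R_2=\tau\,a\wedge b$ for some $\tau$.

*Order $\varepsilon^2$.* The two cubics now share the linearization
$$D(\eta,M)=\eta(a)\{x_0^2-R_2(a,0)\}-x_0\,a\wedge Ma-g(a,a,Ma).$$
Subtracting their $\varepsilon^2$ coefficients gives
$$D(\Delta\eta_2,\Delta N_2)=\tau\eta_1\{x_0\eta_1-g(a,a,\beta)\}+\eta_1^2\,\Delta R_1(a,0).$$
The coefficient of $x_0^2$ gives $\Delta\eta_2=0$. That of $x_0$ gives $\Delta N_2a=-\tau\eta_1\beta+\nu a$ for some $\nu$. What remains is
$$2\tau\eta_1\,g(a,a,\beta)-\nu g(a)=\eta_1^2\,\Delta R_1(a,0).$$
Setting $a=\beta$ gives $\nu=0$. Dividing by $\eta_1$ and again setting $a=\beta$ gives $\tau=0$. Hence $\Delta R_2=0$, $\Delta N_2=0$ and $\Delta R_1(a,0)=0$. By symmetry, $\Delta R_1=0$.

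*Order $\varepsilon^3$.* Now $D(\Delta\eta_3,\Delta N_3)=\eta_1^3\Delta R_0$. As before, $\Delta\eta_3=0$ and $\Delta N_3=\nu I$, so $-\nu g(a)=\eta_1^3\Delta R_0$. Setting $a=\beta$ gives $\nu=0$, and then $\Delta R_0=0$.

The two cubics are therefore equal.

**Step 6: identification.** Choose the algebra in Lemma 2 whose cubic has the same root pattern as $g$, and apply Steps 1–4 to its fourfold. For $S\in GL_2(\mathbb R)$, the substitution $(a,b,\xi)\mapsto(Sa,Sb,\xi\det S)$ replaces $g$ by $g\circ S/\det S$. Scalar matrices $S$ rescale $g$ arbitrarily, so we can make the two binary cubics equal. By Step 5, the two hypersurfaces coincide near the chosen points.

It remains to match the foliations. The null planes of $a\wedge b$ are of two types: in $(\lambda c,\lambda'c)$, one fixes either $(\lambda:\lambda')$ or $[c]$. The cubic (4) vanishes on at most three planes of each type, and the tangent plane of any leaf is among these. In the coordinates of Lemma 2, this finite set of planes is the same at every point. The tangent planes of the foliations agree at the chosen point, so by continuity they agree nearby. ∎

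### Proof of Theorem 2

Each $T_i\cap T_j$ has codimension four and lies in the radical of $H_q$. By Theorem 1, $H_q$ has rank four, and each of these intersections equals the radical. Thus $\gamma_3$ is locally a function of $w=(\gamma_1,\gamma_2)$. The three chances define pairwise transverse foliations of an open set in $\mathbb R^4$.

*Reduction to a saturated model.* A convex contour set through $q$ lies in $q+T_j$. So, in the convex case, each scalar component of the second fundamental form of $\mathcal M_\theta\subset E$ vanishes on every $T_j$. It descends to $T_q/(T_1\cap T_2)$ and is a multiple of $a\wedge b$.

By Lemma 1, each component of $\mathcal M_\theta$ spans a space in which $\mathbb Rq+T_q$ has codimension one. The restriction of $\Phi(q)$ to this space is nonzero, since $H_q\ne0$. Replacing $E$ by this space makes the model saturated.

*The ICs form a triply ruled fourfold.* If $\gamma_j(q')=\gamma_j(q)$, then $\Phi(q')$ annihilates the contour set through $q$. It therefore annihilates $\mathbb Rq+T_j$, which has codimension three in $E$. So $\Phi$ maps each contour set into a three-dimensional space.

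If $w(q')=w(q)$, then $\Phi(q')$ annihilates $\mathbb Rq+T_1+T_2=\ker\Phi(q)$. Let $\psi$ be the composition of $\Phi$ with a local section of $w$. It follows that
$$\Phi(q)=\tilde f(q)\,\psi(w(q)),\qquad\tilde f\ne0 .$$
A relation $c\,\Phi(q)+\partial_\zeta\Phi=0$ puts $\zeta$ in the radical, so that $w'(q)\zeta=0$. Hence $\psi$ and its first derivatives are independent.

Let $q_t$ be a curve through $p$ with velocity $\zeta$. Differentiating $\Phi(q_t)q_t=0$ and using $\Phi(q_t)\dot q_t=0$ shows that $\Phi(q_t)p=-\tfrac12t^2H_p(\zeta,\zeta)+O(t^3)$. So evaluation at $p$ annihilates $\psi$ and its first derivatives at $w(p)$, but not all its second derivatives.

Thus $\psi$ is a triply ruled fourfold, and evaluation at $p$ is a nonzero multiple of $n(w(p))$. In other words,
$$B(p,q)=f(p)\,\tilde f(q)\,K(w(q),w(p)).$$
Proposition 3 and Lemma 2 now give (3) and the first assertion of (b).

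*Counting.* For $\mathbb A_0$, the determinant in (3) is $\delta a\wedge\delta b$. So the functions $a\cos\alpha+b\sin\alpha$, for $0\le\alpha<\pi$, are independent chances.

For the other algebras, take any family of at least two independent chances. By (6), the $\Lambda_j$ are pairwise transverse null planes. They are all of one type, since null planes of different types meet in a line. Along a curve in a contour set through $q$, both $B(p_t,q)$ and $B(q,p_t)$ vanish. By (5), the cubic (4) vanishes on each $\Lambda_j$. So the family has at most three members.

*Existence.* Take a fourfold of Lemma 2, and a basis of $V$ in which $\psi(0)$ has positive coordinates. Normalizing the coordinates to sum to one gives a hypersurface in the simplex on six points. Let $\theta$ be a local defining function of it. Its IC is proportional to $n$, so its bias has the form (3) after inverting $u$ and $v$. ∎

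### Proof of Theorem 3

The topological argument is of the kind used for skew fibrations by Ovsienko and Tabachnikov (2013).

Assume $d\ge1$. Choose a closed coordinate ball $\{|x|\le1\}$ in the index manifold, and two indices $s_0,s_1$ outside it. Take dual bases of $\Lambda_{s_0}$ and $\Lambda_{s_1}$. By (6) and isotropy, $\Lambda_x$ is the graph of a skew-symmetric $m\times m$ matrix $J_x$, and $J_x-J_{x'}$ is invertible for $x\ne x'$. The matrix $J_x$ is continuous in $x$, because the kernels $T_x$ vary continuously and their images have constant dimension.

On the sphere $x_0^2+|x|^2=1$, the matrix
$$x_0I+J_x-J_{-x}$$
is invertible and is an odd function of $(x_0,x)$. It trivializes the sum of $m$ copies of the tautological line bundle $\mathcal L$ over $\mathbb{RP}^d$.

By Adams (1962, Theorem 7.4), the class $\mathcal L-1$ has order $2^{\varphi(d)}$ in $\widetilde{KO}(\mathbb{RP}^d)$. Here $\varphi(d)$ counts the integers in $[1,d]$ congruent to $0,1,2$ or $4$ modulo $8$. So $2^{\varphi(d)}$ divides $m$. Since $\varphi(8i+2^j)=4i+j+1$, we obtain $d<\rho(m)$.

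For the example, the IC is $|Y-\mu_Y|^2-|Z-\mu_Z|^2-\theta$, and
$$B=|\delta\mu_Y|^2-|\delta\mu_Z|^2 .$$
The functions $1$, $Y_i$, $Z_i$ and $|Y|^2-|Z|^2$ are linearly independent. So $(\mu_Y,\mu_Z)$ is a submersion on $\mathcal M_\theta$, and $H_q$ has rank $2m$.

Radon (1922) constructed $m\times m$ matrices $O(s)$, linear in $s\in\mathbb R^{\rho(m)}$, with $O(s)^\top O(s)=|s|^2I$. For $|s|=1$, the function $\gamma_s=\mu_Z-O(s)\mu_Y$ is a chance. These chances are independent, because $O(s)-O(s')=O(s-s')$ is invertible for $s\ne s'$. ∎

### Proof of Proposition 2

Put $x_l=\mathbb P(L=l,Y=1)$ and $y_l=\mathbb P(L=l,Y=0)$. The level set is $\prod x_l=e^\theta\prod y_l$, and
$$B(p,q)=\sum_l\frac{x_l(p)}{x_l(q)}-\sum_l\frac{y_l(p)}{y_l(q)} .$$
Using logarithmic velocities $(r,s)$ of $(x,y)$, identify $T_q$ with $\{\sum r_l=\sum s_l\}$ modulo the constant vector. The form $H_q=\sum s_l^2-\sum r_l^2$ is nondegenerate there.

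With indices modulo $k$, let $\gamma_j=(x_l/y_{l+j})_{1\le l<k}$. The remaining ratio is determined by $\theta$, so $\gamma_j$ is a chance. Its tangent space is $T_j=\{r_l=s_{l+j}\text{ for all }l\}$, of dimension $k-1$. Since $k$ is prime, these $k$ subspaces are pairwise complementary.

Conversely, take a contour set through $q$ of a member of any family of at least two independent chances. By (6) it has dimension $k-1$, so its linear span has dimension at least $k$. The span of its ICs also has dimension at least $k$, because $H_q$ is nondegenerate. The two spans annihilate each other in $\mathbb R^{2k}$, so both have dimension $k$.

The identity $\prod x_l=e^\theta\prod y_l$ therefore holds on an open subset of the first span, and hence on all of it. By unique factorization, $x_1/y_l$ is constant there for some $l$. Two independent chances cannot share this $l$, since $r_1-s_l$ does not vanish on $T_q$. So there are at most $k$ of them. ∎
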